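\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\aOpt}{a_\star}
\newcommand{\muOpt}{\mu_\star}
\newcommand{\regret}{\mathrm{regret}_T}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Product Ensembles for Optimal Variance Dependent Regret\\ in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amount of exploration that a bandit algorithm needs depends on how noisy its arms are. Known gap-free regret bounds capture this dependence only up to logarithmic factors. We propose an ensemble scheme, based on products of batch means, that removes these factors. For arbitrary nonnegative losses with unknown variances $\sigma_a^2$, its regret is $O\big(\sqrt{T\log(2/\delta)\sum_{a\ne\aOpt}\sigma_a^2}\big)$ with probability $1-\delta$, and for constant $\delta$ its expected regret is $O\big(\sqrt{T\sum_a\sigma_a^2}\big)$, in both cases up to an additive logarithmic term. Both leading terms are minimax optimal. The same algorithm attains the exact asymptotically optimal instance-dependent constant. Its only inputs are $T$ and $\delta$.
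\end{abstract}

\section{Introduction}
In the stochastic Multi-Armed Bandit (MAB) problem, a learner picks one of $K$ arms in each of $T$ rounds and pays a random loss drawn from that arm's unknown distribution. Its regret is the extra mean loss it pays compared with always playing the best arm $\aOpt$. An arm with small variance is quickly recognized as good or bad, so one expects the regret to be governed by the variances $\sigma_a^2$ and not by the range of the losses.

For a fixed instance and $T\to\infty$, the best possible regret is known exactly \citep{lai1985,burnetas1996}. In the worst case over losses in $[0,1]$ it is of order $\sqrt{KT}$ \citep{audibert2009minimax}. Variance-dependent bounds lie between these two regimes. \citet{audibert2009ucbv} obtained them with explicit confidence intervals. \citet{cassel2024} obtained them with an algorithm that knows nothing about the scale of the losses: it splits the samples of each arm into batches and acts on the smallest batch mean. For Bernoulli arms with gaps $\Delta_a$ and optimal mean $\muOpt$, their main theorem bounds the regret, with probability $1-\delta$ and up to constants, by each of
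\begin{equation}\label{eq:old}
\sum_{a\ne\aOpt}\Big(\frac{\sigma_a^2}{\Delta_a}+1\Big)\log^2\frac{TK}{\delta},
\qquad
\sqrt{T\min\Big\{\muOpt K,\sum_{a\ne\aOpt}\sigma_a^2\Big\}}\,\log\frac{TK}{\delta}+K\log^2\frac{TK}{\delta}.
\end{equation}

These methods protect every estimate at a confidence level of about $\delta/T$, which puts at least $\sqrt{\log T}$ in front of the gap-free bound. The usual remedy lowers the confidence level as an arm approaches $T/K$ pulls. That is the right scale when the arms are equally noisy. In general the right scale for arm $a$ is $T\sigma_a^2/\sum_b\sigma_b^2$, which the learner does not know.

In this work, we multiply the batch means and let the losses already paid on the other arms decide how many batches to trust. This finds the right confidence level without estimating any variance.

\paragraph{Our Contributions.}
We give a single scale-free algorithm with the following guarantees for all nonnegative losses of finite variance.
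\begin{itemize}
\item In \eqref{eq:old}, the factor $\log(TK/\delta)$ becomes $\sqrt{\log(2/\delta)}$ and both squared logarithms become $\log(2T/\delta)$ (Theorem~\ref{thm:main}). This form holds for all losses in $[0,1]$, and the variance bounds extend to unbounded losses.
\item For constant $\delta$, the expected regret is $O\big(\sqrt{T\sum_a\sigma_a^2}+\sum_{a\neq\aOpt}\mu_a\log(eT)\big)$, and it also matches the asymptotic lower bound with the exact constant (Theorem~\ref{thm:exp}).
\item Both gap-free leading terms are optimal. The variance of the best arm, which is absent from the first, cannot be removed from the second (Proposition~\ref{prop:lower}).
\end{itemize}
To our knowledge, neither variance-dependent leading term was previously known, even for losses in $[0,1]$. The unchanged algorithm also handles infinite variance (Theorem~\ref{thm:heavy}). It does need the horizon, its memory is linear in $T$, and our constants are larger than those of \citet{cassel2024}.

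\paragraph{Related work.}
Logarithm-free regret $O(\sqrt{KT})$ was first achieved by MOSS \citep{audibert2009minimax}. \citet{garivier2022} combined it with asymptotic optimality on $[0,1]$, and \citet{mukherjee2018} obtained it with a variance-aware algorithm. These gap-free bounds do not shrink with the variances. \citet{qin2023} prove a leading term of $\sqrt{\muOpt(1-\muOpt)KT\log K}$. \citet{zhang2026} obtains minimax optimal first-order regret, so we do not claim the rate $\sqrt{\muOpt KT}$ in expectation as new. Bounds in terms of $\muOpt$ remain of order $\sqrt{KT}$ when the means are near $1/2$, however small the variances are.

Asymptotic optimality by itself is well understood. \citet{honda2015} establish it for light-tailed rewards bounded on one side, and \citet{ramdas2026} characterizes the models in which it is attainable. For fixed $\delta$, time-uniform confidence intervals \citep{howard2021} replace $\log T$ by an iterated logarithm. They give gap-dependent bounds that do not grow with $T$, which ours do, but they leave a term $\delta T$ in the expected regret.

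Our estimator borrows several ideas. The maximum of the elementary symmetric means was studied as a fixed-sample test by \citet{ming2026}, and we use their inequality. Our first rejection rule is a relative of empirical KL-UCB \citep{cappe2013} with the $\log(T/n)$ threshold of \citet{lai1987}. Confidence levels that depend on the other arms appear in \citet{lattimore2018} for Gaussian arms of known variance. Tuning by the loss suffered so far goes back to \citet{auer2002}.

The closest work is that of \citet{cassel2026}. They replace the minimum of the batch means by a quantile, which extends the scheme of \citet{cassel2024} to nonnegative losses and saves one logarithm in the gap-dependent bound. Their confidence widths, like those of UCB-V, are of order $\sigma_a\sqrt{\log(T/\delta)/n}$. This leads to a gap-free term $\sqrt{T\log(T/\delta)\sum_{a\ne\aOpt}\sigma_a^2}$. We remove the remaining $\log T$ from this term and obtain the exact asymptotic constant as well.

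\section{Preliminaries}
\paragraph{Problem setup.}
There are $K\ge2$ arms. Arm $a$ has a sequence $\ell_{n,a}$, $n\ge1$, of i.i.d.\ nonnegative losses with law $\nu_a$, finite mean $\mu_a$ and variance $\sigma_a^2$. The sequences are independent. In round $t$ the learner picks $a_t$ and sees the next loss of that arm. We write $n_{t,a}$ for the number of pulls of $a$ in rounds $1,\dots,t$, and $S_{n,a}=\sum_{i\le n}\ell_{i,a}$. Fix an arm $\aOpt$ of smallest mean $\muOpt$, let $\sigma_\star^2$ be its variance, and set
\[
\Delta_a=\mu_a-\muOpt,\quad \Delta_{\min}=\min_{a\ne\aOpt}\Delta_a,\quad
\Sigma=\sum_{a\ne\aOpt}\sigma_a^2,\quad M=\sum_{a\ne\aOpt}\mu_a .
\]
The (pseudo) regret is $\regret=\sum_a n_{T,a}\Delta_a$. We use $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and $\log^+x=\log(x\vee1)$. The letter $C$ denotes a universal constant that may change between occurrences. A bound that divides by a zero gap is read as infinite.

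\paragraph{Deviation bounds.}
Let $X_1,X_2,\dots$ be i.i.d.\ and nonnegative, with mean $\mu$, variance $\sigma^2\le\infty$ and partial sums $S_n$. Write $X_I=\prod_{i\in I}X_i$. For a \emph{level} $m>0$ and $0\le k\le n$, define
\[
A_{n,k}=\binom nk^{-1}\sum_{I\subseteq[n],\,|I|=k}X_I,\qquad
R_{n,k}=\frac{A_{n,k}}{m^k},\qquad
Q_n=\max_{0\le k\le n}R_{n,k}.
\]
Thus $R_{n,0}=1$, $Q_n\ge1$ and $\EE A_{n,k}=\mu^k$. Let $\cE_n$ be the $\sigma$-field generated by the multiset $\{X_1,\dots,X_n\}$ and by $X_{n+1},X_{n+2},\dots$. These $\sigma$-fields decrease with $n$. Symmetry and Maclaurin's inequality give, respectively,
\begin{equation}\label{eq:basic}
\EE[R_{i,k}\mid\cE_n]=R_{n,k}\quad(k\le i\le n),\qquad\quad
R_{n,j}\ge R_{n,k}^{\,j/k}\quad(1\le j\le k\le n).
\end{equation}
Expanding the products verifies that, for $k<n$ and $\lambda\in[0,1]$,
\begin{gather}
R_{n,k+1}-R_{n,k}=\binom nk^{-1}\sum_{|I|=k}\frac{X_I}{m^{k+1}}\cdot\frac1{n-k}\sum_{i\in[n]\setminus I}(X_i-m),\label{eq:incr}\\
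W_n(\lambda):=\prod_{i\le n}\Big(1-\lambda+\frac{\lambda X_i}{m}\Big)=\sum_{k=0}^n\binom nk\lambda^k(1-\lambda)^{n-k}R_{n,k}\le Q_n.\label{eq:binom}
\end{gather}
We will use Ville's inequality: a nonnegative supermartingale with initial mean $v$ ever reaches $y$ with probability at most $v/y$. We also need two known results.

\begin{lemma}[\citealp{ming2026}]\label{lem:ming}
If $m\ge\mu$, then $\Pr(Q_n\ge y)\le1/y$ for all $y\ge1$. In particular, $\EE\sqrt{Q_n}\le2$.
\end{lemma}
\begin{proof}
We recall their argument. Let $\kappa$ be the first $k$ with $R_{n,k}\ge y$, or $n$ if there is none. The indicator of $\{\kappa>k\}$ is nonincreasing in each sample. For $i\notin I$, Chebyshev's association inequality in the variable $X_i$ therefore gives $\EE[\mathbf 1\{\kappa>k\}X_I(X_i-m)]\le0$. By \eqref{eq:incr}, $\EE R_{n,\kappa}\le1$, and Markov's inequality applies.
\end{proof}

\begin{lemma}[\citealp{spitzer1956,kingman1962}]\label{lem:kingman}
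If $m>\mu$, then
\[
\sum_{j\ge1}\EE(S_j/j-m)^+=\EE\sup_{n\ge0}(S_n-nm)\le\frac{\sigma^2}{2(m-\mu)}.
\]
\end{lemma}

\section{Algorithm and Main Results}
The algorithm keeps, for each arm, one ensemble member for every possible number of batches $k$. Member $k$ multiplies $k$ batch means and is discounted by a weight. A level $m$ is rejected when some discounted member exceeds $m^k$. The estimate of an arm is the supremum of its rejected levels, and the arm with the smallest estimate is played.

Section~\ref{sec:est} studies the rejection rule for one arm. Section~\ref{sec:alg} gives the algorithm and its guarantees.

\subsection{An Optimistic Mean Estimator}\label{sec:est}
Split $n$ samples into $k$ nonempty batches, multiply the batch means, and average the result over all orderings of the samples. This gives exactly $A_{n,k}$. By Markov's inequality, $A_{n,k}^{1/k}$ exceeds $\mu e^{x/k}$ with probability at most $e^{-x}$. So if an overestimate of size $\epsilon$ is tolerable, the members with $k\ge\mu/\epsilon$ need no discount.

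Fix the horizon $T$ and a parameter $L\ge1$. For $n\in[T]$, let $u_n>0$ solve
\begin{equation}\label{eq:un}
n\int_0^1(e^{su_n}-1)\,ds=e^LT .
\end{equation}
The integral lies between $e^{u_n/2}-1$ and $e^{u_n}$, so
\begin{equation}\label{eq:un-bounds}
L+\log(T/n)\le u_n\le 4L+2\log(T/n).
\end{equation}
We say that the first $n$ samples \emph{reject the level $m$ at tolerance $\epsilon\ge0$} if
\begin{equation}\label{eq:reject}
\max\Big\{e^{-u_n},\ \Big(\frac{k\epsilon}{m}\Big)^{4}\Big\}\cdot\frac{A_{n,k}}{m^k}>1\qquad\text{for some }k\in[n].
\end{equation}
An empty sample rejects nothing. Rejection implies that $Q_n>e^{u_n}$ or $\epsilon\zeta>1$, where
\[
\zeta=\sup_{n\ge k\ge1}\frac km R_{n,k}^{1/4}.
\]
The next lemma controls both possibilities for a level above the mean. It covers all sample sizes at once, with no loss from a union bound.

\begin{lemma}\label{lem:opt}
Let $m=\mu+z$ with $z>0$, and let $D=\{\exists n\in[T]:Q_n>e^{u_n}\}$. Then
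\begin{enumerate}
\item[(a)] $\Pr(D)\le8e^{-L/4}$;
\item[(b)] $\displaystyle\Pr(D)\le\frac{e^{-L}}{Tz}\sum_{j=1}^T\EE(S_j/j-m)^+\le\frac{e^{-L}\sigma^2}{2Tz^2}$;
\item[(c)] $\EE\zeta^2\le10/z^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b) we decompose by the last crossing, as in the H\'ajek--R\'enyi--Chow inequality. Let $D_n$ be the event that $n$ is the largest index in $[T]$ with $Q_n>e^{u_n}$. These events partition $D$, and $D_n\in\cE_n$. Suppose that variables $V_i\ge0$ satisfy $\sum_{i=1}^n\EE[V_i\mid\cE_n]\ge y$ on $D_n$, for every $n$. Then
\begin{equation}\label{eq:last}
y\Pr(D)\le\sum_{n=1}^T\EE\Big[\mathbf 1_{D_n}\sum_{i=1}^nV_i\Big]\le\sum_{i=1}^T\EE V_i .
\end{equation}

(a) For $0\le i\le n$, let primes denote statistics of $X_{i+1},\dots,X_n$. Grouping the sets $I$ by $j=|I\cap[i]|$ writes $R_{n,k}$ as a convex combination of the products $R_{i,j}R'_{n-i,k-j}$. Hence $Q_n\le Q_iQ'_{n-i}$, and so $\sqrt{Q_i}+\sqrt{Q'_{n-i}}\ge2Q_n^{1/4}$. Given $\cE_n$, the variables $Q'_{n-i}$ and $Q_{n-i}$ have the same law. Summing over $i$ and using $Q_0=1\le Q_n$, we get $\sum_{i=1}^n\EE[\sqrt{Q_i}\mid\cE_n]\ge nQ_n^{1/4}$. Take $V_i=i^{-3/4}\sqrt{Q_i}$. On $D_n$, \eqref{eq:un-bounds} gives
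\[
\sum_{i=1}^n\EE[V_i\mid\cE_n]\ge(nQ_n)^{1/4}\ge(e^LT)^{1/4}.
\]
By Lemma~\ref{lem:ming}, $\sum_{i\le T}\EE V_i\le8T^{1/4}$. Now apply \eqref{eq:last}.

(b) For $1\le i\le n$, \eqref{eq:basic} gives $\EE[Q_i\mid\cE_n]\ge\max_{j\le i}R_{n,j}\ge Q_n^{i/n}$. Take $V_i=Q_i-1$. On $D_n$, comparing a Riemann sum with the integral in \eqref{eq:un} gives
\[
\sum_{i=1}^n\EE[V_i\mid\cE_n]\ge\sum_{i=1}^n(e^{u_ni/n}-1)\ge e^LT .
\]
Next, $Q_n-1\le\sum_{k=0}^{n-1}(R_{n,k+1}-R_{n,k})^+$. In \eqref{eq:incr}, $X_I$ is independent of the sum that multiplies it. Therefore
\[
\sum_{n=1}^T\EE V_n\le\sum_{n=1}^T\sum_{k=0}^{n-1}\frac{\mu^k}{m^{k+1}}\,\EE\Big(\frac{S_{n-k}}{n-k}-m\Big)^+\le\frac1z\sum_{j=1}^T\EE(S_j/j-m)^+ .
\]
The claim follows from \eqref{eq:last} and Lemma~\ref{lem:kingman}.

(c) Let $F_n=\sum_{j=0}^n\binom{j+2}{2}R_{n,j}$. By \eqref{eq:basic}, $\EE[F_{n-1}\mid\cE_n]\le F_n$. So for every $N$ the sequence $F_N,F_{N-1},\dots,F_1$ is a nonnegative supermartingale, and
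\[
\EE F_N\le\sum_{j\ge0}\binom{j+2}2(\mu/m)^j=(m/z)^3 .
\]
The weights $\binom{j+2}2$ for $0\le j\le k$ sum to $\binom{k+3}3\ge k^3/6$, and the weighted mean of $j$ is $3k/4$. Maclaurin's inequality and the weighted AM--GM inequality thus give $F_n\ge k^3R_{n,k}^{3/4}/6$ for $1\le k\le n$. Hence $\sup_nF_n\ge(m\zeta)^3/6$. Ville's inequality with $N\to\infty$ gives $\Pr(z\zeta>y)\le6/y^3$. Integrating, $\EE(z\zeta)^2\le3\cdot6^{2/3}<10$.
\end{proof}

We next show that a level below the mean is rejected quickly.

\begin{lemma}\label{lem:conc}
Let $0<m<\mu$ and $d=\mu-m$. Let $c$ satisfy
\begin{equation}\label{eq:c}
c\ge2\mu\qquad\text{and}\qquad\EE\frac{(X_1-m)^2}{c+X_1-m}\le\frac d2 .
\end{equation}
If $\sigma<\infty$, one may take $c=2(\sigma^2/d+\mu)$. There is a function $\xi\ge0$ of the samples, with $\Pr(\xi>x)\le e^{-x}$ for $x\geq0$, such that the following hold for all $0\le n\le T$.
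\begin{enumerate}
\item[(a)] $S_n-nm\ge nd/2-c\xi$.
\item[(b)] Let $0<\beta\le d$ and $G\ge0$ satisfy $\max\{nd,G\}\ge T\beta$. If the first $n$ samples do not reject $m$ at tolerance $\epsilon=e^{-L}G/T$, then
\[
(n+1)d\le c\,\big(2\xi+19L+8\log(d/\beta)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The suggested $c$ satisfies \eqref{eq:c} because $c-m\ge2(\sigma^2+d^2)/d$. Put $\lambda=m/c$, so that $W_n=W_n(\lambda)=\prod_{i\le n}(1+(X_i-m)/c)$. The identity $\frac1{1+y}=1-y+\frac{y^2}{1+y}$ and \eqref{eq:c} give $\EE[1/W_1]\le1-d/(2c)$. Hence $e^{nd/(2c)}/W_n$ is a nonnegative supermartingale, and
\[
\xi=\sup_{n\ge0}\Big(\frac{nd}{2c}-\log W_n\Big)
\]
has the stated tail by Ville's inequality. Part (a) follows from $c\log W_n\le S_n-nm$.

For (b), note that $d\le c$. We may thus assume $nd>c$, and it suffices to show that
\begin{equation}\label{eq:logW}
\log W_n\le9L+4\log(d/\beta).
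\end{equation}
If $nd\ge T\beta$, then $T/n\le d/\beta$. Since $W_n\le Q_n\le e^{u_n}$, \eqref{eq:logW} follows from \eqref{eq:un-bounds}.

If $G\ge T\beta$, we use instead that $R_{n,k}\le(m/(k\epsilon))^4$ for all $k\in[n]$. For $k\ge1$ we have $k^{-4}\le120\prod_{i=1}^4(k+i)^{-1}$. For $B\sim\mathrm{Bin}(n,\lambda)$, the binomial theorem with exponent $n+4$ gives $\EE\prod_{i=1}^4(B+i)^{-1}\le(n\lambda)^{-4}$. So by \eqref{eq:binom},
\[
W_n\le1+120\Big(\frac{c}{n\epsilon}\Big)^4\le121\Big(\frac{e^Ld}{\beta}\Big)^4 .
\]
As $\log121<5\le5L$, this proves \eqref{eq:logW}.
\end{proof}

\subsection{The Product Ensemble Algorithm}\label{sec:alg}
It remains to choose the tolerance. In round $t$, the loss that the arms other than $a$ have paid in excess of the level $m$ is
\begin{equation}\label{eq:G}
G_{t,a}(m)=\sum_{b\ne a}\big(S_{n_{t-1,b},b}-n_{t-1,b}\,m\big)^+ .
\end{equation}
If $a$ were optimal with mean $m$, this would estimate the regret so far. Overestimating that mean by $G_{t,a}(m)/T$ would then cost about as much again. Algorithm~\ref{alg} takes a tolerance proportional to this quantity.

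\begin{algorithm}[ht]
\caption{Product Ensemble for MAB}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: horizon $T$, parameter $L\ge1$.
\FOR{$t=1,\dots,T$}
\STATE for each arm $a$, let $\hat\mu_{t,a}$ be the supremum of the levels $m>0$ that its $n_{t-1,a}$ samples reject at tolerance $e^{-L}G_{t,a}(m)/T$, with $\sup\emptyset=0$.
\STATE play $a_t\in\argmin_a\hat\mu_{t,a}$, breaking ties by a fixed rule, and record the loss.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With this tolerance, the left side of \eqref{eq:reject} is continuous and nonincreasing in $m$, and it tends to $0$ as $m\to\infty$. So $\hat\mu_{t,a}$ is finite, and for every $m>0$,
\begin{equation}\label{eq:iff}
\hat\mu_{t,a}>m\iff\text{arm $a$ rejects $m$ at tolerance }e^{-L}G_{t,a}(m)/T .
\end{equation}
We can now state the main theorem, which is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
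Let the losses be nonnegative with finite variances, let $\delta\in(0,1)$, and run Algorithm~\ref{alg} with $L=4\log(16/\delta)$. On an event of probability at least $1-\delta$,
\begin{align*}
\regret&\le C\sum_{a\ne\aOpt}\Big(\frac{\sigma_a^2}{\Delta_a}+\mu_a\Big)(L+\log T),\\
\regret&\le C\sqrt{TL\sum_{a\ne\aOpt}\sigma_a^2}+C\sum_{a\ne\aOpt}\mu_a\,(L+\log T),
\end{align*}
and, if the losses lie in $[0,1]$,
\[
\regret\le C\sqrt{TL\min\Big\{\muOpt K,\sum_{a\ne\aOpt}\sigma_a^2\Big\}}+CK(L+\log T).
\]
One may take $C=729$.
\end{theorem}

\paragraph{Expected regret and the true arm distributions.}
Taking $\delta=1/T$ in Theorem~\ref{thm:main} would bring back a factor $\sqrt{\log T}$. The next result shows that a constant $L$ is enough to control the expectation. Let $\mathcal K_a$ be the infimum of $\KL(\nu_a\|\nu)$ over laws $\nu$ on $[0,\infty)$ with finite variance and mean below $\muOpt$, with $\inf\emptyset=\infty$.

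\begin{theorem}\label{thm:exp}
Let the losses be nonnegative with finite variances. For every $L\ge1$, Algorithm~\ref{alg} satisfies
\begin{align*}
\EE[\regret]&\le C\sum_{a\ne\aOpt}\Big(\frac{\sigma_a^2}{\Delta_a}+\mu_a\Big)(L+\log T)+\frac{12e^{-L}\sigma_\star^2}{\Delta_{\min}},\\
\EE[\regret]&\le C\sqrt{T\Big(L\sum_{a\ne\aOpt}\sigma_a^2+e^{-L}\sigma_\star^2\Big)}+C\sum_{a\ne\aOpt}\mu_a\,(L+\log T).
\end{align*}
Moreover, for a fixed instance and fixed $L$,
\[
\limsup_{T\to\infty}\frac{\EE[\regret]}{\log T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_a}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:exp}. The last expression is the lower bound of \citet{burnetas1996}. For Bernoulli or $[0,1]$-valued arms, the proof also applies with the infimum restricted to that class, so the algorithm is asymptotically optimal there too.

As an example, take means near $1/2$, one arm of constant variance, and $K-1$ arms of variance at most $1/K$. With $L=1$ our leading term is $O(\sqrt T)$. The bounds on expected regret reviewed in the introduction give $O(\sqrt{T\min\{K,\log T\}})$.

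\paragraph{Optimality of the gap-free bounds.}
The following is proved by standard changes of measure in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
(a) Fix $0<v_1\le\dots\le v_K\le1/2$ and $\delta\in(0,1/8)$, and let $V=\sum_{a\ge2}v_a^2$. For all large $T$, every algorithm has an instance with losses in $[0,1]$ and $\sigma_a\le v_a$ on which
\[
\Pr\Big(\regret\ge\tfrac14\sqrt{TV\log(1/(8\delta))}\Big)\ge2\delta .
\]
(b) Let $K=2$, let $T$ be large, and consider losses in $[0,1]$. If an algorithm has $\EE[\regret]\le T^{1/4}$ whenever the suboptimal arm is deterministic, then it has $\EE[\regret]\ge\sqrt{T\log T}/64$ on some instance.
\end{proposition}
Since $V\ge\frac12\sum_av_a^2$, part (a) matches the leading term of Theorem~\ref{thm:main} for every such profile of variance bounds and $\delta\le1/16$. With $\delta=1/16$ it also matches Theorem~\ref{thm:exp} at $L=1$. Part (b) shows that no algorithm satisfies the gap-free bound of Theorem~\ref{thm:exp} with constant $L$ and the term $\sigma_\star^2$ deleted.

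\paragraph{Computation.}
Each member is a running average, since $A_{n,k}=(1-\frac kn)A_{n-1,k}+\frac knX_nA_{n-1,k-1}$, with $A_{n-1,n}=0$. In round $t$, an update or a test of one level for all arms takes $O(t+K)$ arithmetic operations. By \eqref{eq:iff}, the estimates can be located by bisection. Our analysis treats them as exact.

\section{Beyond Bounded Arms}
The algorithm uses only that the losses are nonnegative. We describe what this gives for arms that are not confined to $[0,1]$.

\paragraph{Unevenly scaled arms.}
Multiplying all losses by a positive constant does not change the actions. The additive terms in Theorem~\ref{thm:main} involve the means of the other arms and not their ranges. Its bounds do not depend on the range or the variance of the optimal arm.

\paragraph{Infinite variance.}
Suppose only that $s_a=(\EE|\ell_{1,a}-\mu_a|^p)^{1/p}$ is finite for all arms, for some $p\in(1,2)$ unknown to the learner. We prove the following in Appendix~\ref{app:heavy}.

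\begin{theorem}\label{thm:heavy}
Let $q=p/(p-1)$. There is a constant $C_p$, depending only on $p$, such that Algorithm~\ref{alg} with $L=1$ satisfies
\[
\EE[\regret]\le C_p\Big(T^{1/p}\Big(\sum_as_a^q\Big)^{1/q}+\sum_{a\ne\aOpt}\mu_a\log(eT)\Big).
\]
\end{theorem}
When all $s_a$ equal $s$, the leading term is $sK^{1-1/p}T^{1/p}$. \citet{huang2022} obtain this rate adaptively in terms of a common bound on the uncentered moments. Theorem~\ref{thm:heavy} uses the centered moment of each arm.

\paragraph{Open questions.}
Our results do not cover losses that are unbounded below, such as Gaussians. Some assumption is needed here, since logarithmic regret is impossible over all bounded laws of unknown range \citep{hadiji2023}. We also leave open whether all the guarantees of Theorem~\ref{thm:exp} can hold together for an anytime algorithm, or for one with logarithmic memory.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
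Fix $z>0$. Put $m=\muOpt+z$ and $d_a=\mu_a-m=\Delta_a-z$. Let $\tau_z$ be the first round with $\hat\mu_{t,\aOpt}>m$, or $T+1$ if there is none. We first bound the regret before $\tau_z$ by a variable that is independent of the optimal arm. That bound keeps the optimal arm's tolerance small, which in turn makes $\tau_z\le T$ unlikely.

Fix $\beta>0$ and let $\cA=\{a:d_a\ge\beta\}$. For $a\in\cA$, take $c_a$ and $\xi_a$ from Lemma~\ref{lem:conc} at level $m$. Define
\[
J=\sum_{a\in\cA}c_a\Big(L+\log\frac{d_a}\beta\Big),\qquad
\bar\xi=\frac{\sum_{a\in\cA}c_a\xi_a}{\sum_{a\in\cA}c_a},\qquad
Y_z=4T\beta+\Big(20+\frac{4\bar\xi}L\Big)J,
\]
with $\bar\xi=0$ if $\cA$ is empty. Since $\aOpt\notin\cA$, the variable $Y_z$ is independent of the losses of $\aOpt$. By convexity,
\begin{equation}\label{eq:xi}
\EE\bar\xi\le1,\qquad\EE\bar\xi^2\le2,\qquad\EE e^{\bar\xi/2}\le2 .
\end{equation}

\begin{lemma}\label{lem:excess}
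We have $\sum_an_{\tau_z-1,a}\,d_a^+\le Y_z$. In particular, $\regret\le Tz+Y_z$ when $\tau_z>T$.
\end{lemma}
\begin{proof}
Let $P_t=\sum_{a\in\cA}n_{t,a}d_a$ and $\Xi=\sum_{a\in\cA}c_a\xi_a\le\bar\xi J/L$. Let $s$ be the first round before $\tau_z$ with $P_s\ge3T\beta+2\Xi$, or $s=\tau_z-1$ if there is none. Since $d_a\le c_a\le J$ on $\cA$, we have $P_s\le3T\beta+2\Xi+J$.

Suppose that $a\in\cA$ is played in a round $t$ with $s<t<\tau_z$. Then $\hat\mu_{t,a}\le\hat\mu_{t,\aOpt}\le m$, so by \eqref{eq:iff} arm $a$ does not reject $m$. If $n_{t-1,a}d_a<T\beta$, then Lemma~\ref{lem:conc}(a) gives
\[
G_{t,a}(m)\ge\sum_{b\in\cA\setminus\{a\}}\Big(\frac{n_{t-1,b}d_b}2-c_b\xi_b\Big)\ge\frac{P_s-T\beta}2-\Xi\ge T\beta .
\]
So in every case $\max\{n_{t-1,a}d_a,G_{t,a}(m)\}\ge T\beta$, and Lemma~\ref{lem:conc}(b) yields
\[
n_{t,a}d_a\le c_a\big(2\xi_a+19L+8\log(d_a/\beta)\big).
\]
Apply this at the last such round of each arm. The arms of $\cA$ with no such round are accounted for by $P_s$. Hence
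\[
P_{\tau_z-1}\le P_s+2\Xi+19J\le3T\beta+4\Xi+20J .
\]
The arms outside $\cA$ contribute at most $T\beta$. The second claim follows from $\Delta_a\le z+d_a^+$.
\end{proof}

We now choose the parameters for finite variances. For $0<\theta\le z$, define
\begin{gather*}
H=H(\theta)=T\theta+\sum_{a\ne\aOpt}\Big(\frac{\sigma_a^2}{\Delta_a\vee\theta}+\mu_a\Big)\Big(L+\log^+\frac{\Delta_a}\theta\Big),\\
\Sigma_z=\sum_{a\ne\aOpt:\ \Delta_a\le2z}\sigma_a^2,\qquad H_z=H+\sqrt{TL\Sigma_z}.
\end{gather*}
Take $\beta=\theta+\sqrt{L\Sigma_z/T}$ and $c_a=2(\sigma_a^2/d_a+\mu_a)$. We will use repeatedly that
\begin{equation}\label{eq:elem}
L+\log x\le Lx\qquad\text{for }x\ge1 .
\end{equation}

\begin{lemma}\label{lem:fail}
With these choices, $Y_z\le(84+16\bar\xi/L)H_z$. Consequently $\EE Y_z\le100H_z$ and $(\EE Y_z^2)^{1/2}\le107H_z$. Moreover,
\[
\Pr(\tau_z\le T)\le\min\Big\{8e^{-L/4},\ \frac{e^{-L}\sigma_\star^2}{2Tz^2}\Big\}+\Big(\frac{400e^{-L}H_z}{Tz}\Big)^2 .
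\]
\end{lemma}
\begin{proof}
Call an arm $a\ne\aOpt$ \emph{near} if $\Delta_a\le2z$, and \emph{far} otherwise. Far arms have $d_a\ge\Delta_a/2$ and $\Delta_a\ge\theta$. All arms of $\cA$ have $\log(d_a/\beta)\le\log^+(\Delta_a/\theta)$. So the terms of $J$ that contain a mean $\mu_a$ or the variance of a far arm sum to at most $4H$. By \eqref{eq:elem} with $x=d_a/\beta$, the remaining terms sum to at most $2L\Sigma_z/\beta\le2\sqrt{TL\Sigma_z}$. Thus $J\le4H_z$. Also $T\beta\le H_z$, and the claims about $Y_z$ follow from \eqref{eq:xi}.

Let $\EE_\star$ denote expectation conditional on the entire loss sequence of $\aOpt$. For $b\ne\aOpt$, put $N_b=n_{\tau_z-1,b}$ and $Z_b=S_{N_b,b}-N_b\mu_b$. Conditionally on that sequence, $S_{n_{t,b},b}-n_{t,b}\mu_b$ is still a martingale in $t$. Also, $\tau_z-1$ is a bounded stopping time, because $\hat\mu_{t,\aOpt}$ is determined before round $t$. Hence $\EE_\star Z_b^2=\sigma_b^2\,\EE_\star N_b$. By Lemma~\ref{lem:excess},
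\begin{equation}\label{eq:Gbound}
G:=\sum_{b\ne\aOpt}(S_{N_b,b}-N_bm)^+\le Y_z+\sum_{b\ne\aOpt}|Z_b| .
\end{equation}
Apply Minkowski's inequality, and then Cauchy--Schwarz separately to the near and far arms. Since $Y_z$ is independent of the optimal arm,
\begin{align*}
(\EE_\star G^2)^{1/2}
&\le107H_z+\sum_{b\ne\aOpt}\sigma_b\sqrt{\EE_\star N_b}\\
&\le107H_z+\sqrt{T\Sigma_z}+\Big(\sum_{b\text{ far}}\frac{\sigma_b^2}{d_b}\Big)^{1/2}\Big(\EE_\star\sum_{b\text{ far}}N_bd_b\Big)^{1/2}\\
&\le108H_z+\sqrt{2H\cdot100H_z}\le123H_z .
\end{align*}
Let $D$ and $\zeta$ be as in Lemma~\ref{lem:opt}, for the optimal arm. If $\tau_z\le T$, then this arm rejects $m$ at tolerance $e^{-L}G/T$. So either $D$ occurs or $e^{-L}G\zeta>T$. Parts (a) and (b) of Lemma~\ref{lem:opt} bound $\Pr(D)$. Since $\zeta$ depends only on the optimal arm, part (c) gives
\[
\Pr(e^{-L}G\zeta>T)\le\frac{e^{-2L}\,\EE[\zeta^2\,\EE_\star G^2]}{T^2}\le\frac{10\cdot123^2e^{-2L}H_z^2}{(Tz)^2}\le\Big(\frac{400e^{-L}H_z}{Tz}\Big)^2.\qedhere
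\]
\end{proof}

To conclude, fix $\theta>0$ and take $z=H/T\ge\theta$. Near arms have $\Delta_a\vee\theta\le2z$, so $L\Sigma_z\le2zH$ and
\begin{equation}\label{eq:Hz}
H_z\le(1+\sqrt2)H\qquad\text{for }z=H/T .
\end{equation}
Since $e^{-L}=(\delta/16)^4$, Lemma~\ref{lem:fail} gives $\Pr(\tau_z\le T)\le\delta/2+\delta/1000$. By \eqref{eq:xi}, $\Pr(\bar\xi>L)\le2e^{-L/2}\le\delta/128$. Outside these two events, Lemmas~\ref{lem:excess} and~\ref{lem:fail} give $\regret\le H+100H_z$. Thus, for each $\theta>0$,
\begin{equation}\label{eq:master}
\Pr\big(\regret\le243\,H(\theta)\big)\ge1-\delta .
\end{equation}

It remains to choose $\theta$. We may assume $M>0$, as otherwise the regret is zero. Whenever $\theta\ge M/T$, we have $\log^+(\Delta_a/\theta)\le\log T$. The choice $\theta=M/T$ gives
\begin{equation}\label{eq:H1}
H\le2\sum_{a\ne\aOpt}\Big(\frac{\sigma_a^2}{\Delta_a}+\mu_a\Big)(L+\log T).
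\end{equation}
Next, \eqref{eq:elem} with $x=(\Delta_a\vee\theta)/\theta$ shows that, for all $\theta\ge M/T$,
\begin{equation}\label{eq:H2}
H\le T\theta+L\Sigma/\theta+M(L+\log T).
\end{equation}
At $\theta=\sqrt{L\Sigma/T}+M/T$ this is at most $2\sqrt{TL\Sigma}+2M(L+\log T)$. Finally, for losses in $[0,1]$ we have $M\le K$ and $\sigma_a^2\le\muOpt+\Delta_a$. With $\theta=\sqrt{L\muOpt K/T}+K/T$, the same argument gives
\[
H\le T\theta+L\muOpt K/\theta+2K(L+\log T)\le2\sqrt{TL\muOpt K}+3K(L+\log T).
\]
These choices of $\theta$ are deterministic. Applying \eqref{eq:master} to the one with the smallest $H(\theta)$ proves all the bounds on a single event.\qed

\appendix

\section{Expected Regret}\label{app:exp}
This appendix proves Theorem~\ref{thm:exp}, in the notation of Section~\ref{sec:proof}. When the optimal arm is overestimated at one level, we repeat the analysis at a higher level. Let $z_0>0$ and $z_j=2^jz_0$. The events $\{\tau_{z_j}>T\}$ increase with $j$, and they cover the sample space because the estimates are finite. On $\{\tau_{z_{j-1}}\le T<\tau_{z_j}\}$, Lemma~\ref{lem:excess} gives $\regret\le Tz_j+Y_{z_j}\le2Tz_j+Y_{z_j}^2/(Tz_j)$. Hence
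\begin{equation}\label{eq:peel}
\EE\big[\regret\,\mathbf 1\{\tau_{z_0}\le T\}\big]\le\sum_{j\ge0}\Big(4Tz_j\Pr(\tau_{z_j}\le T)+\frac{\EE Y_{z_j}^2}{Tz_j}\Big).
\end{equation}

\begin{lemma}\label{lem:exp}
If the variances are finite, then for every $\theta>0$,
\[
\EE[\regret]\le CH(\theta)+\frac{12e^{-L}\sigma_\star^2}{\Delta_{\min}\vee\theta}.
\]
\end{lemma}
\begin{proof}
Take $z_0=\max\{H/T,\Delta_{\min}/3\}\ge\theta$, and consider first the event $\{\tau_{z_0}>T\}$. If $z_0=H/T$, the regret on this event is at most $H+Y_{z_0}$, and \eqref{eq:Hz} applies. Otherwise there are no near arms, so $H_{z_0}=H$. In that case $\Delta_a\le\frac32(\Delta_a-z_0)$ for all $a\ne\aOpt$, and the regret is at most $\frac32Y_{z_0}$. Either way, Lemma~\ref{lem:fail} shows that this event contributes at most $CH$.

By \eqref{eq:peel} and Lemma~\ref{lem:fail}, its complement contributes at most
\[
\frac{4e^{-L}\sigma_\star^2}{z_0}+C\sum_{j\ge0}\frac{H_{z_j}^2}{Tz_j}.
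\]
For the first term, $z_0\ge(\Delta_{\min}\vee\theta)/3$. For the second, arm $a$ appears in $\Sigma_{z_j}$ only when $z_j\ge(\Delta_a\vee\theta)/2$. Therefore
\[
\sum_{j\ge0}\frac{H_{z_j}^2}{Tz_j}\le\sum_{j\ge0}\Big(\frac{2H^2}{Tz_j}+\frac{2L\Sigma_{z_j}}{z_j}\Big)\le4H+8L\sum_{a\ne\aOpt}\frac{\sigma_a^2}{\Delta_a\vee\theta}\le12H.\qedhere
\]
\end{proof}

For the asymptotic bound we need one direction of the duality in \citet{honda2015}. We include its short proof.

\begin{lemma}\label{lem:dual}
Let $\Delta_a>0$, $X\sim\nu_a$, and $\gamma(m,\lambda)=\EE\log(1-\lambda+\lambda X/m)$. The supremum of $\gamma$ over $m>\muOpt$ and $\lambda\in[0,1)$ is positive and at least $\mathcal K_a$.
\end{lemma}
\begin{proof}
If $\muOpt=0$, then $\gamma(m,1/2)\to\infty$ as $m\downarrow0$. Otherwise, let $\lambda$ maximize $\gamma(\muOpt,\cdot)$ on $[0,1]$, and let $\gamma^*$ be the maximum. Both are positive because $\mu_a>\muOpt$. Put $w(x)=1-\lambda+\lambda x/\muOpt$. The first-order conditions in the directions of $0$ and $1$ are $\EE[1/w(X)]\le1$ and $\EE[X/w(X)]\le\muOpt$.

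Let $\nu$ be the measure $\nu_a(dx)/w(x)$, completed to a probability law by adding mass at $0$. It has mean at most $\muOpt$, second moment at most $\muOpt\mu_a/\lambda$, and $\KL(\nu_a\|\nu)\le\gamma^*$. Mixing it with a point mass at $0$ of weight $\eta\in(0,1)$ makes the mean smaller than $\muOpt$ and adds at most $-\log(1-\eta)$ to the divergence. So $\mathcal K_a\le\gamma^*$. These laws are Bernoulli, or supported in $[0,1]$, whenever $\nu_a$ is. Finally,
\[
\gamma\big(\muOpt/(1-\eta),(1-\eta)\lambda\big)\ge\gamma^*+2\log(1-\eta),
\]
and we let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Again assume $M>0$. The first bound follows from Lemma~\ref{lem:exp} and \eqref{eq:H1}. The second follows from Lemma~\ref{lem:exp} and \eqref{eq:H2} with $\theta=\sqrt{(L\Sigma+e^{-L}\sigma_\star^2)/T}+M/T$.

For the last claim, fix an arm with $\Delta_a>0$. Fix $m=\muOpt+z>\muOpt$ and $\lambda\in[0,1)$ with $\gamma=\gamma(m,\lambda)>0$. Let $N$ be the first $n$ at which this arm has $\log W_n(\lambda)>u_1$. Since $u_n\le u_1$, \eqref{eq:binom} shows that the arm rejects $m$ whenever it has exactly $N$ samples. On $\{\tau_z>T\}$ it is then never played again, so
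\[
\EE n_{T,a}\le\EE N+T\Pr(\tau_z\le T).
\]
The random walk $\log W_n(\lambda)$ has integrable increments of mean $\gamma$, and \eqref{eq:un} gives $u_1=(1+o(1))\log T$. By the elementary renewal theorem for random walks with positive drift, $\EE N=(1+o(1))(\log T)/\gamma$.

Now take $\theta=T^{-1/2}$, which is at most $z$ for large $T$. Then $H_z=O(\sqrt T)$, even if several arms are optimal, and Lemma~\ref{lem:fail} gives $T\Pr(\tau_z\le T)=O(1)$. Hence $\limsup_T\EE n_{T,a}/\log T\le1/\gamma$. Optimize over $m$ and $\lambda$ using Lemma~\ref{lem:dual}, multiply by $\Delta_a$, and sum over the arms.
\end{proof}

\section{Infinite Variance}\label{app:heavy}
\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
The constant $C_p$ may change between occurrences. Assume $M>0$, and put $B=T^{1/p}(\sum_as_a^q)^{1/q}+M\log(eT)$. We apply Lemma~\ref{lem:excess} with $\beta=B/T$, at every $z>0$.

We first find $c_a$ for $a\in\cA$. If $c\ge2\mu_a$ and $x=\ell_{1,a}-m$, then $c+x\ge\max\{c/2,|x|\}$. Hence $x^2/(c+x)\le|x|^p(c/2)^{1-p}$. Since $\EE|x|^p\le2(s_a^p+d_a^p)$ and $d_a\le\mu_a$, condition \eqref{eq:c} holds for $c_a=C_p(s_a^qd_a^{1-q}+\mu_a)$. Using $q\ge2$, \eqref{eq:elem}, $d_a/\beta\le T$ and $\sum_as_a^q\le T\beta^q$, we obtain
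\[
J\le C_p\Big(\beta^{1-q}\sum_as_a^q+M\log(eT)\Big)\le C_pB .
\]
By \eqref{eq:xi}, $(\EE Y_z^2)^{1/2}\le C_pB$.

Martingale differences $U_i$ satisfy $\EE|\sum_iU_i|^p\le2\sum_i\EE|U_i|^p$ \citep{vonbahr1965}. In the notation of \eqref{eq:Gbound}, this gives $\EE_\star|Z_b|^p\le2s_b^p\,\EE_\star N_b$. The inequalities of Minkowski and H\"older then yield
\[
(\EE_\star G^p)^{1/p}\le C_pB+2\sum_{b\ne\aOpt}s_b(\EE_\star N_b)^{1/p}\le C_pB .
\]
For the optimal arm, $\EE(S_j/j-m)^+\le z^{1-p}\,\EE|S_j/j-\muOpt|^p\le2s_{\aOpt}^p(jz)^{1-p}$. So Lemma~\ref{lem:opt}(b) gives $\Pr(D)\le C_ps_{\aOpt}^pT^{1-p}z^{-p}$. Lemma~\ref{lem:opt}(c) gives $\EE\zeta^p\le10z^{-p}$. As in Lemma~\ref{lem:fail},
\[
\Pr(\tau_z\le T)\le\Pr(D)+T^{-p}\,\EE[\zeta^p\,\EE_\star G^p]\le C_p\Big(\frac B{Tz}\Big)^p .
\]
Take $z_0=B/T$. The event $\{\tau_{z_0}>T\}$ contributes at most $B+\EE Y_{z_0}\le C_pB$ to the expected regret. By \eqref{eq:peel}, its complement contributes at most $C_pB\sum_{j\ge0}(2^{(1-p)j}+2^{-j})\le C_pB$.
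\end{proof}

\section{Lower Bounds}\label{app:lower}
We use the following standard facts \citep[Chapters 14--17]{lattimore2020}. Let $P$ and $P'$ be the laws of the history under two instances that differ only in arm $a$. Then $\KL(P\|P')=\EE_P[n_{T,a}]\,\KL(\nu_a\|\nu_a')$, and every event $E$ satisfies
\begin{equation}\label{eq:com}
P(E)+P'(E^c)\ge\tfrac12e^{-\KL(P\|P')},\qquad
P(E)\log\frac1{P'(E)}\le\KL(P\|P')+\log2 .
\end{equation}
For $0\le x\le1/4$, the divergence between the Bernoulli laws with parameters $\frac12+x$ and $\frac12-x$ is $2x\log\frac{1+2x}{1-2x}\le16x^2$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In both parts, let $E=\{n_{T,1}\le T/2\}$.

(a) Let $\Delta=\sqrt{V\log(1/(8\delta))/(4T)}$, and take $T$ large enough that $\Delta\le v_1/2$. Under $P$, arm $1$ always returns $1/2$, and each arm $a\ge2$ takes the values $1/2\pm v_a$ with mean $1/2+\Delta$. Some $a\ge2$ has $\EE_Pn_{T,a}\le Tv_a^2/V$. Obtain $P'$ by changing the mean of that arm to $1/2-\Delta$, keeping its support. Then
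\[
\KL(P\|P')\le\frac{Tv_a^2}V\cdot\frac{4\Delta^2}{v_a^2}=\log\frac1{8\delta},
\]
so $P(E)+P'(E^c)\ge4\delta$ by \eqref{eq:com}. The regret is at least $T\Delta/2$ on $E$ under $P$, and on $E^c$ under $P'$.

(b) Let $\Delta=\frac1{16}\sqrt{(\log T)/T}$. Arm $2$ always returns $1/2$. Arm $1$ is Bernoulli, with mean $1/2+\Delta$ under $P$ and $1/2-\Delta$ under $P'$. The hypothesis and Markov's inequality give $P'(E)\le2T^{1/4}/(T\Delta)\le32T^{-1/4}$. Also $\KL(P\|P')\le(\log T)/16$. By the second inequality in \eqref{eq:com}, $P(E)\le1/2$ for large $T$. Hence $\EE_P[\regret]\ge T\Delta/4=\sqrt{T\log T}/64$.
\end{proof}

\end{document}
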